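# PROTECTION AGAINST MISLABELING AT NO COST IN MEAN SQUARED ERROR: NORMAL CLASSES WITH KNOWN COMMON COVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guard-zone learning is meant to give a smaller mean squared error (MSE) than plain class averaging when training samples may be mislabeled. We determine when an estimator with bounded MSE can do so uniformly. The setting is that of $m\ge2$ normal classes in $N$ features, with a known common covariance and $n$ samples per label. Wrong labels arise among these classes, are independent of the features given the true class, and make up at most a fraction $\varepsilon<1/2$ of each training set.

For $N\ge3$ we construct a non-recursive estimator whose total MSE is strictly below that of averaging for every $n$, all class means and every such labeling, including the correct one. Its MSE tends to zero uniformly and is $O(n^{-1}\log n)$ for separated classes. No estimator that dominates averaging can avoid the logarithm. For $N\le2$, every estimator that is no worse than averaging under correct labels has unbounded MSE under a single wrong label.

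This dichotomy follows from a general criterion. In a finite identifiable family of normal linear models with known covariance, least squares under a nominal design is dominated by an estimator of bounded MSE exactly when every design error that biases it has rank at least three.

Guard zone · Mislabeled samples · Mean squared error · Stein effect · Automatic threshold

## 1. INTRODUCTION

The Generalized Guard-zone Algorithm (GGA) learns a class parameter from those training samples that fall near its current estimate. Continuing a line of work that includes Chien,$^{(2)}$ Pal and Pal$^{(1)}$ sought thresholds, depending only on the dimension and the sample size, that would make its MSE smaller than that of ordinary averaging (the non-GGA). They used the mislabeling model of Chittineni.$^{(3)}$ A learner does not know whether any labels are wrong, so a guarantee of this kind must also cover the case in which none are.

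Such a guarantee runs against the usual view of outlier rejection. Anscombe$^{(4)}$ described rejection as insurance: one pays a *premium* in MSE on clean data to obtain *protection* on spoiled data. Trade-offs of this type were studied by Hodges and Lehmann,$^{(5)}$ Bickel$^{(6)}$ and Armstrong *et al.*$^{(7)}$ Recent work on contamination by shifted populations$^{(8,9)}$ gives rates and sample sizes, but no exact comparison with averaging.

In three or more dimensions, shrinkage improves on an unbiased normal estimator.$^{(10)}$ The results closest to ours, by George$^{(11)}$ and by Green and Strawderman,$^{(12)}$ use this fact to exploit doubtful models or biased data safely. There the estimator to be beaten is the unbiased one. Here it is the possibly biased one, and ordinary shrinkage is harmful, since mislabeling has already drawn the class averages together.

We show that the premium can nevertheless be removed, and we find exactly when. For normal models with known covariance, Theorem 4.1 gives the rank criterion stated in the abstract. For mislabeling it reduces to $N\ge3$, whatever the number of classes. Theorem 5.1 supplies an automatic threshold and rates of learning. Theorem 5.2 carries the comparison over to Chittineni's random model for large $n$, and Theorem 5.3 shows that the rate for separated classes is the best possible. To our knowledge these results are new.

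Several tools are borrowed. We use Stein's integration by parts,$^{(10)}$ and the converse follows the admissibility method of Brown$^{(13)}$ and Brown and Hwang.$^{(14)}$ Products that vanish on distributions with few support points appear in Lindsay.$^{(15)}$ The logarithmic lower bound is of the type given by Brown and Low,$^{(16)}$ and Lemma 5.2 is akin to the moment comparisons of Wu and Yang.$^{(17)}$ The new device is a hierarchy of bounded subharmonic products, which gives a Stein-type gain that the bias cannot cancel.

## 2. THE GGA AND THE NON-GGA

Consider $m\ge2$ classes with feature vectors in $\mathbb R^N$. We assume that:

(A1) Class $j$ is normal with unknown mean $\mu_j$. The covariance is known, nonsingular and common to all classes. We choose coordinates in which it is the identity, and measure all errors in these coordinates.

(A2) Each label is carried by $n$ training samples, and all samples are independent given their true classes.

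The samples labeled $k$ form *group* $k$, with index set $I_k$. The parameter is $\theta=(\mu_1,\dots,\mu_m)$, and the performance index of an estimator is

$$D(\hat\theta)=E\|\hat\theta-\theta\|^2 .$$

With gains $1,1/2,1/3,\dots$, the non-GGA returns the vector $\bar\theta$ of group averages. The GGA makes the same updates, but skips any sample outside a zone centred at the current estimate.

Theorem 4.1 of Ref. (1) compares the two under a sign condition on the statistic being averaged, which a normal feature vector does not satisfy. In fact the GGA for a mean cannot be uniformly better. It treats each group separately and commutes with translations, so it equals the group average plus a function $h$ of the residuals. With correct labels these two terms are independent, and the MSE rises by $E\|h\|^2$. We shall therefore treat the groups together and place the guard zone in the parameter space.

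## 3. MODELLING WRONG LABELS

Let $\hat w_i$ be the given label of sample $i$ and $w_i$ its true class. As in Ref. (1), we assume that:

(A3) Given the true classes, the labels carry no further information about the features. Thus $X_i=\mu_{w_i}+Z_i$, with independent standard normal vectors $Z_i$.

Fix $\varepsilon\in(0,1/2)$. A pattern $w=(w_i)$ is *allowed* if each group has at most $\varepsilon n$ wrong labels. Except in Theorem 5.2, $D$ is computed for a fixed unknown pattern and a fixed $\theta$.

Stacking the samples gives a special case of the model

$$X=\xi+Z,\qquad \xi=A_w\theta,\qquad Z\sim\mathcal N(0,I_d),\qquad \theta\in\mathbb R^p,\quad w\in W. \tag{1}$$

Here $W$ is finite, the matrices $A_w$ are known, and the index $0\in W$ denotes the nominal design. For this general model we assume that:

(A4) $A_w\theta=A_v\theta'$ implies $\theta=\theta'$, for all $v,w\in W$.

The non-GGA becomes the least squares estimator $\bar\theta=A_0^+X$, where $A_0^+=VA_0^{\mathsf T}$ and $V=(A_0^{\mathsf T}A_0)^{-1}$. Its bias and MSE are

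$$b=A_0^+(A_w-A_0)\theta,\qquad D(\bar\theta)=\|b\|^2+\operatorname{tr}V. \tag{2}$$

Call $w$ *harmful* if $A_0^+A_w\ne I$, and *harmless* otherwise. An estimator has *bounded MSE* if $D$ is bounded over all $w\in W$ and all $\theta$.

In the labeling problem $W$ is the set of allowed patterns and $0$ stands for $\hat w$. Assumption (A4) holds because any two allowed patterns share a correctly labeled sample in each group. Every $w\ne\hat w$ is harmful. The rank of $A_w-A_0$ is then a positive multiple of $N$, and equals $N$ when exactly one label is wrong.

## 4. PERFORMANCE RELATIVE TO THE NON-GGA

This section concerns the general model (1), with at least one harmful index. Let $L_w$ be the range of $A_w$, and let $\nabla_0$ and $\Delta_0$ be the gradient and Laplacian along $L_0$. The letters $c,C$ denote positive constants, which may change from line to line and in this section depend only on the matrices $A_w$.

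### A correction for moderate bias

Put $\alpha=1/12$ and, for $s\ge0$,

$$\kappa(s)=(1+s)^{-1-\alpha},\qquad \psi(s)=\frac1{\Gamma(\alpha)}\int_0^{30}(1-e^{-ts})\,t^{\alpha-1}e^{-t}\,dt .$$

The next two lemmas are proved in the Appendix.

**Lemma 4.1.** *The function $\psi$ is increasing and concave, with $0\le\psi(s)\le\min(s,1)$ and $\kappa/13\le\psi'\le\kappa$. In particular $\psi'\ge1/30$ on $[0,1]$. For $s>0$,*

$$-\frac{s\psi''(s)}{\psi'(s)}+\frac{s\psi'(s)}{\psi(s)}\le\frac{35}{24}. \tag{3}$$

Fix $\tau\in(0,1]$, $\beta\ge1$ and positive integers $M,r$. Let $q$ be a nonzero positive semidefinite quadratic form on $\mathbb R^d$. Call $q$ *active* if, on $L_0$, it equals $\tau$ times the squared length of the orthogonal projection onto a subspace of $L_0$ of dimension at least three. Call it *passive* if it vanishes on $L_0$, in which case it is constant along $L_0$.

By a *product* we mean a function $P=\prod_l\psi(q_l)$ with at most $M$ factors, each $q_l$ being active or passive, such that $\sum_lq_l$ has rank at most $r$ and $\sum_lq_l(x)\le\|x\|^2/120$. Put

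$$\delta=\frac{\sqrt\tau}{720M\beta},\qquad \gamma=\frac{\tau}{180}\,\psi(\delta^2/4)^M .$$

A product is *safe* at $\xi$ if it vanishes there, or if one of its active forms satisfies $q_l(\xi)\le\delta^2$.

**Lemma 4.2.** *Every product has the following properties.*

*(a) Everywhere, $\|\nabla_0P\|\le2M$ and*

$$\Delta_0P\ge\frac\tau6\sum_{l\ \mathrm{active}}\psi'(q_l)\prod_{l'\ne l}\psi(q_{l'})\ge0. \tag{4}$$

*(b) Wherever $P$ is safe, $\beta\|\nabla_0P\|\le\frac12\Delta_0P$.*

*(c) There is a function $g_P:\mathbb R^d\to L_0$ with $Eg_P(X)=\nabla_0P(\xi)$ for all $\xi\in\mathbb R^d$, and*

$$\|g_P\|^2\le C_1,\qquad E\|g_P(X)\|^2\le C_1\max_{l\ \mathrm{active}}\kappa(q_l(\xi)),$$

*where $C_1\ge1$ depends only on $M$ and $r$.*

Suppose that $H$ products are arranged in levels $1,\dots,J$. Write $j(P)$ for the level of $P$, and $q_*(\xi)$ for the smallest value at $\xi$ of the active forms occurring in them. We shall need two conditions.

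(C1) At each $\xi=A_w\theta$ with $w$ harmful, there is a level $j$ such that all products of level at least $j$ are safe, and some product of level $j$ has $\Delta_0P\ge\gamma$.

(C2) At each $\xi=A_w\theta$ with $w$ harmless, some product has $\Delta_0P\ge\gamma\kappa(q_*)$.

Define

$$a=\frac{8MH\beta}{\gamma},\qquad \eta=\frac{\gamma}{C_1a^{2J}H^2(1+\|A_0\|)^2},$$

$$g=\sum_Pa^{j(P)}g_P,\qquad \tilde\theta=\bar\theta-\eta A_0^{\mathsf T}g(X). \tag{5}$$

**Lemma 4.3.** *Always $\|\tilde\theta-\bar\theta\|\le1$. Under (C1) and (C2),*

$$D(\bar\theta)-D(\tilde\theta)\ge\eta\gamma\,\kappa(q_*(\xi))\qquad\text{whenever }\|A_0b\|\le\beta. \tag{6}$$

*Proof.* Lemma 4.2(c) gives the first claim, and also $\eta^2E\|A_0^{\mathsf T}g\|^2\le\eta\gamma\kappa(q_*)$.

Let $\Phi=\sum_Pa^{j(P)}P$, so that $Eg=\nabla_0\Phi$. The vector $A_0(\bar\theta-\theta)$ is $A_0b$ plus the projection of $Z$ onto $L_0$. Differentiating the normal density gives $E[Z\cdot g(X)]=\operatorname{div}_\xi Eg(X)=\Delta_0\Phi$. Hence

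$$D(\bar\theta)-D(\tilde\theta)=2\eta\,[\Delta_0\Phi+A_0b\cdot\nabla_0\Phi]-\eta^2E\|A_0^{\mathsf T}g\|^2 .$$

It remains to show that the bracket is at least $\gamma\kappa(q_*)$. For harmless $w$ we have $b=0$, and this follows from (4) and (C2).

For harmful $w$, take $j$ from (C1). By Lemma 4.2(b), the levels from $j$ upwards contribute at least $a^j\gamma/2$. By Lemma 4.2(a), the lower levels contribute at least $-2MH\beta a^{j-1}=-a^j\gamma/4$. The total is at least $a^j\gamma/4\ge\gamma\ge\gamma\kappa(q_*)$. ∎

### Choice of the products

Suppose that $\operatorname{rank}(A_w-A_0)\ge3$ for every harmful $w$, and number the harmful indices $1,\dots,J$. By (A4), $L_j\cap L_0=A_0\ker(A_j-A_0)$. Its orthogonal complement in $L_0$ therefore has dimension at least three, and maps injectively into $\mathbb R^d/L_j$.

Extend the inner product of this complement to the whole quotient, and let $q_j(x)$ be $\tau$ times the squared length of the class of $x$. Then $q_j$ is active and vanishes on $L_j$. Fix $\tau\le1$ so small that $\sum_jq_j(x)\le\|x\|^2/120$, and place at level $j$ the single product

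$$P_j=\psi(q_1)\cdots\psi(q_j).$$

Thus $M=H=J$, and we may take $r=d$.

If some $q_j(\xi)\le\delta^2$, take the first such $j$. Then $P_j,\dots,P_J$ are safe, and (4) gives $\Delta_0P_j\ge\gamma$. This case always occurs when $w$ is harmful. If there is no such $j$, (4) gives $\Delta_0P_J\ge\gamma\kappa(q_*)$. So (C1) and (C2) hold for every $\beta\ge1$, and the definitions give $\eta\gamma\ge c\beta^{-C}$.

### The guard zone

Large biases are removed by projection. Projecting onto a closed convex set that contains $\theta$ cannot increase the error. If $\|\hat\theta-\theta\|\le\|\tilde\theta-\theta\|$ outside an event $F$, then

$$D(\hat\theta)\le D(\tilde\theta)+\big(E\|\hat\theta-\theta\|^4\,\Pr(F)\big)^{1/2}. \tag{7}$$

Let $(v,\theta^\circ)$ minimize $\|X-A_v\theta^\circ\|$, with ties broken in a fixed order. The minimum is at most $\|Z\|$, so $\|A_v\theta^\circ-\xi\|\le2\|Z\|$. By (A4), the linear map $(\theta,\theta')\mapsto\theta-\theta'$ vanishes on the kernel of $(\theta,\theta')\mapsto A_w\theta-A_v\theta'$. Hence $\|\theta^\circ-\theta\|\le C_0\|Z\|$ for a constant $C_0$.

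Take a threshold $\lambda\ge1$. If $v$ is harmless, put $\hat\theta=\tilde\theta$. Otherwise let $\hat\theta$ be the projection of $\tilde\theta$ onto the ball with centre $\theta^\circ$ and radius $C_0\lambda$.

For harmless $v$ we have $\bar\theta-\theta^\circ=A_0^+(X-A_v\theta^\circ)$. In both cases, therefore, $\|\hat\theta-\theta\|\le C(\lambda+\|Z\|)$. So $D(\hat\theta)\le C_2\lambda^2$, with $C_2\ge1$ independent of $\beta$ and $\lambda$. Now choose

$$\beta=(1+\|A_0\|)\sqrt{C_2}\,\lambda. \tag{8}$$

If $\|A_0b\|>\beta$, then (2) gives $D(\bar\theta)\ge D(\hat\theta)+\operatorname{tr}V$.

Suppose instead that $\|A_0b\|\le\beta$. The projection can do harm only if $v$ is harmful and $\|Z\|>\lambda$. For harmful $v$,

$$q_*(\xi)\le q_v(\xi)=q_v(\xi-A_v\theta^\circ)\le4\|Z\|^2 .$$

So (7) applies with $\Pr(F)\le Ce^{-c(\lambda^2+q_*)}$. Together with (6), this gives

$$D(\bar\theta)-D(\hat\theta)\ge c\lambda^{-C}\kappa(q_*)-C\lambda^2e^{-c(\lambda^2+q_*)} .$$

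For a sufficiently large $\lambda$ the right side is positive for all $q_*\ge0$. Thus $\hat\theta$ has bounded MSE and is everywhere strictly better than $\bar\theta$.

### Necessity of rank three

Now let $\hat\theta$ be any estimator with $D(\hat\theta)\le D(\bar\theta)$ at $w=0$, for all $\theta$. Put $h=\hat\theta-\bar\theta$. Under $w=0$, the function $\rho(\theta)=E\|h\|^2$ is bounded and $f(\theta)=Eh$ is smooth. Expanding the square gives

$$\rho\le-2E[(\bar\theta-\theta)\cdot h]=-2\operatorname{div}(Vf).$$

Multiply by $u^2$, where $u$ is smooth with compact support, and integrate by parts. Since $\|f\|^2\le\rho$, the Cauchy–Schwarz inequality yields

$$\int\rho\,u^2\,d\theta\le16\|V\|^2\int\|\nabla u\|^2\,d\theta. \tag{9}$$

Suppose that the MSE is bounded in $\theta$ at some harmful $w$ with $\operatorname{rank}(A_w-A_0)\le2$. Let $U=\ker(A_w-A_0)$. The bias at $w$ is a nonzero linear function of $\theta$ that vanishes on $U$. Both $\hat\theta-\theta$ and $\bar\theta-\theta-b$ have bounded second moments. We may therefore choose $\theta_1$ with so large a bias that $\Pr(\|h\|\ge1)\ge1/2$ under $(w,\theta_1+y)$, for every $y\in U$.

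For $x\in U^\perp$ with $\|x\|\le1$, the means $A_0(\theta_1+x+y)$ and $A_w(\theta_1+y)$ differ by $(A_0-A_w)\theta_1+A_0x$. This vector has length at most a constant $\ell$, so the likelihood ratio has second moment at most $e^{\ell^2}$. By Cauchy–Schwarz,

$$\rho(\theta_1+x+y)\ge e^{-\ell^2}/4 .$$

Insert $u(\theta_1+x+y)=u_1(x)u_2(y/s)$ in (9) and let $s\to\infty$. It follows that $\int\|\nabla u_1\|^2$ is bounded away from zero over all smooth compactly supported $u_1$ equal to one on the unit ball of $U^\perp$. But $U^\perp$ has dimension one or two, where a linear or logarithmic cutoff makes this integral arbitrarily small. This is a contradiction.

We have proved the following.

**Theorem 4.1.** *In model (1), assume (A4) and suppose that some index is harmful. The following are equivalent.*

*(a) $\operatorname{rank}(A_w-A_0)\ge3$ for every harmful $w$.*

*(b) Some estimator with bounded MSE satisfies $D(\hat\theta)<D(\bar\theta)$ for all $w$ and $\theta$.*

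*(c) Some estimator with bounded MSE satisfies $D(\hat\theta)\le D(\bar\theta)$ for $w=0$ and all $\theta$.*

The necessity argument used only the nominal design and one harmful design, and did not use (A4). It therefore also gives:

**Corollary 4.1.** *Assume (A1)–(A3), with $N\le2$ and any $m\ge2$. If an estimator is nowhere worse than the non-GGA under correct labels, then its MSE is unbounded in $\theta$ under each pattern with exactly one wrong label.*

*Remarks*

(1) With correct labels, the averages can be improved as soon as $mN\ge3$. Protection without a premium needs three *features*, and extra classes do not help.

(2) It matters that wrong samples come from the classes being learned. Suppose that one sample may have an arbitrary mean and that the MSE is to stay bounded. The same change of measure then bounds $\rho$ below on the whole space, which contradicts (9) for every $N$.

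(3) Theorem 4.1 also covers unequal group sizes. It covers regression with mismatched records as well, whenever (A4) holds.

## 5. AUTOMATIC SELECTION OF $\lambda_n$

The labeling problem has exponentially many patterns, so the products of Section 4 give poor control as $n$ grows. We now replace them by polynomially many. Constants in this section depend only on $m$ and $N$, unless stated otherwise.

**Theorem 5.1.** *Assume (A1)–(A3), with $N\ge3$, $m\ge2$ and $0<\varepsilon<1/2$. There is a constant $K=K(m,N)$ such that the estimator constructed below, with threshold*

$$\lambda_n=K\sqrt{\log(n+1)},$$

*has the following properties for every $n\ge1$, every $\theta$ and every allowed pattern.*

*(i) $D(\hat\theta)<D(\bar\theta)$.*

*(ii) $D(\hat\theta)\le C_\varepsilon\,[n^{-1}\log(n+1)]^{1/(2m)}$.*

*(iii) If all distances between class means are at least $s_0>0$, then $D(\hat\theta)\le C_{\varepsilon,s_0}\,n^{-1}\log(n+1)$.*

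*The estimator does not use $s_0$.*

*Proof.* **The products.** Put $M=m(m+1)/2$ and $\sigma=1/(240M)$. For two distinct samples define

$$q_{ii'}(\xi)=\sigma\|\xi_i-\xi_{i'}\|^2 .$$

If they lie in the same group, this form is passive. Otherwise it is active with $\tau=2\sigma/n$, the projection having rank $N\ge3$.

For a set $S$ of at most $m+1$ samples, let $P_S$ be the product of $\psi(q_{ii'})$ over the pairs in $S$. This is a product in the sense of Section 4, with $r=(m+1)N$. Call $S$ a *transversal* if its members lie in distinct groups. For $1\le j<m$, level $j$ consists of the $P_S$ for transversals of size $j+1$. Level $m$ consists of the $P_S$ for all sets of size $m+1$. These last products vanish under every pattern, since two of any $m+1$ samples share a true class.

Level 1 gives (C2) directly from (4). To verify (C1), let $w\ne\hat w$ be allowed. Call a transversal *spread* if all its pairs have $q_{ii'}(\xi)>\delta^2$. Let $S$ be a spread transversal of the largest possible size $j$, so that $1\le j\le m$. All products of level at least $j$ are then safe. There are two cases.

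- If $j<m$, take a sample $i$ from a group missing from $S$, and let $i_0\in S$ minimize $q_{ii_0}$. Maximality gives $q_{ii_0}\le\delta^2$. For any other $i'\in S$, the triangle inequality gives $q_{ii'}\ge q_{i_0i'}/4>\delta^2/4$.
- If $j=m$, then $S$ contains exactly one sample of each true class. Some class occurs in two groups, because a label is wrong and each group contains a correctly labeled sample. Let $i_0\in S$ belong to that class, and take $i$ of the same class in another group. Then $q_{ii_0}=0$, and $q_{ii'}>\delta^2$ for the other $i'\in S$.

In either case $q_{ii_0}$ is active, and (4) gives $\Delta_0P_{S\cup\{i\}}\ge\gamma$. This proves (C1). Since $J=m$, $H\le m(mn)^{m+1}$ and $\|A_0\|=\sqrt n$, Lemma 4.3 holds with

$$\eta\gamma\ge c(n\beta)^{-C}. \tag{10}$$

**The zone.** Take $K\ge2$, write $\lambda=\lambda_n$, and put

$$\phi_k(t)=\frac1n\sum_{i\in I_k}\exp(\mathrm i\,t\cdot X_i+\|t\|^2/2).$$

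Consider the vectors $(\mu_1',\dots,\mu_m')$ that satisfy the following for every $k$:

(Z1) At least $(1-\varepsilon)n$ samples of group $k$ lie within distance $\lambda$ of $\mu_k'$.

(Z2) For some probability vector $(p'_{k1},\dots,p'_{km})$ with $p'_{kk}\ge1-\varepsilon$,

$$\sup_{\|t\|\le1}\Big|\phi_k(t)-\sum_jp'_{kj}e^{\mathrm i t\cdot\mu_j'}\Big|\le\lambda/\sqrt n .$$

The guard zone $G$ is the convex hull of this set. The conditions are closed and (Z1) bounds the set, so $G$ is compact and depends measurably on the data.

Let $d_{\rm in}$ be the largest distance between samples of the same group, and $d_{\rm out}$ the smallest distance between samples of different groups. Call the labels *evident* if $d_{\rm out}>d_{\rm in}+2\lambda$. Define

$$\hat\theta=\begin{cases}\tilde\theta&\text{if the labels are evident,}\\ \text{the projection of }\tilde\theta\text{ onto }G&\text{if they are not, and }G\ne\emptyset,\\ \text{the coordinatewise group medians}&\text{otherwise.}\end{cases} \tag{11}$$

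Let $z=\max_i\|Z_i\|$, and let $\Omega$ be the event that $z\le\lambda$ and the true means satisfy (Z1) and (Z2) with the true proportions as weights. Two further lemmas are proved in the Appendix.

**Lemma 5.1.** *For every allowed pattern, $\Pr(\Omega^c)\le Cne^{-c\lambda^2}$.*

**Lemma 5.2.** *Let $Q_k$ and $Q_k'$ be probability measures on $\{\mu_1,\dots,\mu_m\}$ and $\{\mu_1',\dots,\mu_m'\}$, giving mass at least $1-\varepsilon$ to $\mu_k$ and $\mu_k'$ respectively. Suppose that, for every $k$, their characteristic functions differ by at most $\zeta$ on the unit ball. Put $s=\max_k\|\mu_k-\mu_k'\|$. Then $\min(s,1)^{2m}\le C_\varepsilon\zeta$. If the $\mu_j$ are at least $s_0$ apart and $\zeta\le c_{\varepsilon,s_0}$, then $s\le C_{\varepsilon,s_0}\zeta$.*

**A crude bound.** The samples counted in (Z1) include a correctly labeled one, so $\|\mu_k'-\mu_k\|\le\lambda+z$ throughout $G$. Each coordinate of a group median has error at most $z$.

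If $w\ne\hat w$, some class occurs in two groups, so $d_{\rm out}\le2z$. Evident labels then force $z>\lambda$ and $d_{\rm in}\le2z$, and each group average has error at most $3z$. If $w=\hat w$, each average has error at most $z$.

In every case $\|\hat\theta-\theta\|\le C(\lambda+z)$. Since $Ez^4\le C\log^2(n+1)$, we obtain

$$E\|\hat\theta-\theta\|^4\le C\lambda^4,\qquad D(\hat\theta)\le C_2\lambda^2,$$

with constants independent of $\beta$ and $K$. Choose $\beta$ by (8), with this $C_2\ge1$.

**Proof of (i).** If $\|A_0b\|>\beta$, the gain over $\bar\theta$ is at least $\operatorname{tr}V=mN/n$, as before.

Otherwise let $F$ be the event that $\Omega$ fails and the labels are not evident. Outside $F$, the error of $\hat\theta$ is at most that of $\tilde\theta$. We claim that

$$\Pr(F)\le Cne^{-c(\lambda^2+q_*)}. \tag{12}$$

If $w\ne\hat w$, then $q_*=0$ and Lemma 5.1 applies. If $w=\hat w$, then $q_*=\sigma s_*^2$, where $s_*$ is the least distance between class means. For $s_*<4\lambda$, Lemma 5.1 again suffices. For $s_*\ge4\lambda$, the labels are evident unless $z\ge s_*/8$, which has probability at most $Cne^{-cs_*^2}$. This proves (12).

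Equations (6), (7), (10) and (12) give

$$D(\bar\theta)-D(\hat\theta)\ge c(n\lambda)^{-C}\kappa(q_*)-C\sqrt n\,\lambda^2e^{-c(\lambda^2+q_*)} . \tag{13}$$

Now $e^{-cq}\le C\kappa(q)$, $n\le e^{\lambda^2/K^2}$ and $\lambda\ge K\sqrt{\log2}$. For a sufficiently large $K$, the second term of (13) is therefore at most half the first, for all $n$ and $q_*$. This proves (i).

**Proof of (ii) and (iii).** For $w=\hat w$, both follow from (i). For $w\ne\hat w$, the labels are not evident on $\Omega$, so $\hat\theta\in G$ there. On $\Omega$, Lemma 5.2 applies with $\zeta=2\lambda/\sqrt n$ to every vector satisfying (Z2), and its bounds pass to the convex hull.

For large $n$, the squared error on $\Omega$ is thus at most $C_\varepsilon\zeta^{1/m}$, and at most $C_{\varepsilon,s_0}\zeta^2$ for separated classes. The event $\Omega^c$ contributes at most $C\sqrt n\,\lambda^2e^{-c\lambda^2}\le C/n$ when $K$ is large. The remaining values of $n$ are covered by the crude bound. ∎

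In Chittineni's model the pattern is itself random. Given the labels, the true classes are independent, with $\Pr(w_i=j)=\varepsilon_{kj}$ for $i\in I_k$. Patterns that are not allowed can now occur, but the comparison survives.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, let $0\le\varepsilon'<\varepsilon$. There is an $n_0=n_0(m,N,\varepsilon,\varepsilon')$ with the following property. For $n\ge n_0$, the estimator (11) has strictly smaller MSE than the non-GGA in Chittineni's model, for every $\theta$ and every stochastic matrix $(\varepsilon_{kj})$ with all $\varepsilon_{kk}\ge1-\varepsilon'$.*

*Proof.* Constants may now depend on $\varepsilon$ and $\varepsilon'$, and $n$ is large. Let $T(w)$ be the value of $D(\bar\theta)-D(\hat\theta)$ at the pattern $w$. For allowed $w$, Theorem 5.1 gives $T(w)>0$ and $T(w)\ge\|b\|^2-C$. If also $w\ne\hat w$, its proof gives $T(w)\ge n^{-C}$.

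Put

$$\Lambda=\max_{j\ne k}\varepsilon_{kj}(1+\|\mu_j-\mu_k\|^2).$$

If $\Lambda=0$, all labels are correct and Theorem 5.1 applies. Otherwise let $(k,j)$ attain the maximum, and fix $i\in I_k$.

With probability at least $1/2$, the other samples include at most $\varepsilon n-1$ wrong labels in each group. Given their classes, the two completions $w'$ and $w''$, with $w'_i=k$ and $w''_i=j$, are both allowed. Each has conditional probability at least $\varepsilon_{kj}$. Their biases differ by a vector of length $\|\mu_j-\mu_k\|/n$. Hence

$$T(w')+T(w'')\ge\max\Big(n^{-C},\ \frac{\|\mu_j-\mu_k\|^2}{4n^2}-C\Big)\ge n^{-C'}(1+\|\mu_j-\mu_k\|^2).$$

The allowed patterns therefore contribute at least $\Lambda n^{-C'}/2$ to $ET(w)$.

For any pattern, (Z1) and (11) show that the error of $\hat\theta$ is at most $C(\lambda+z+\max_i\|\mu_{w_i}-\mu_{\hat w_i}\|)$. A pattern that is not allowed thus has

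$$-T(w)\le C\lambda^2\sum_{i:\,w_i\ne\hat w_i}\big(1+\|\mu_{w_i}-\mu_{\hat w_i}\|^2\big).$$

Given the value of any one $w_i$, Hoeffding's inequality bounds the probability of such a pattern by $Ce^{-cn}$. Consequently

$$ET(w)\ge\Lambda\big(n^{-C'}/2-Cn\lambda^2e^{-cn}\big),$$

which is positive for $n\ge n_0$. ∎

The rate in Theorem 5.1(iii) cannot be improved.

**Theorem 5.3.** *Assume (A1)–(A3), with $m\ge2$, $N\ge1$ and $0<\varepsilon<1/2$. Let $O$ be a nonempty open set of values of $\theta$. There is a $c_O>0$ such that, for all large $n$, every estimator that is nowhere worse than the non-GGA under correct labels satisfies*

$$D(\hat\theta)\ge c_O\,n^{-1}\log n$$

*for some $\theta\in O$ and some allowed pattern.*

*Proof.* Constants may depend on $O$. Choose a closed ball in $O$ on which $\mu_1\ne\mu_2$. Apply (9), with $\|V\|=1/n$, to a fixed nonzero $u$ supported in this ball. It gives a point $\theta$ of the ball at which $E\|\hat\theta-\bar\theta\|^2\le C/n^2$ under correct labels.

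At this $\theta$, let each sample of group 1 come from class 2 independently with probability $\pi=(c_1n^{-1}\log n)^{1/2}$. The likelihood ratio with respect to correct labeling has second moment

$$\big[1+\pi^2(e^{\|\mu_1-\mu_2\|^2}-1)\big]^n\le n^{1/2}$$

if $c_1$ is small. By the Markov and Cauchy–Schwarz inequalities, the event $\|\hat\theta-\bar\theta\|>n^{-1/2}$ now has probability at most $Cn^{-1/4}$.

The average of group 1 has bias $\pi(\mu_2-\mu_1)$ and variance $O(1/n)$. So, with probability tending to one, the pattern is allowed and $\|\hat\theta-\theta\|\ge\pi\|\mu_2-\mu_1\|/2$. The convergence is uniform over the estimators and the ball. Hence some allowed pattern has the stated MSE. ∎

*Remarks*

(1) The threshold $\lambda_n$ involves neither the class means nor the mislabeling probabilities. The beta-quantile thresholds of Ref. (1), whose rejection probability is of order $1/n$, have the same order of growth $\sqrt{\log n}$.

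(2) Part (ii) of Theorem 5.1 gives consistency with a fixed fraction of wrong labels. In that situation the bias of the non-GGA does not in general tend to zero.

## 6. IMPLEMENTATION

The estimator is obtained in three steps: form the group averages, apply the correction (5), and apply the rule (11). The correction has $O(n^{m+1})$ terms, each given by the integrals in the Appendix. For two classes it involves only pairs and triples of samples.

The procedure stores the training set, and we claim no efficient method for the projection. The constants have not been optimized, and no numerical results are reported. The guaranteed gain is very small when the averages are nearly unbiased. It becomes substantial once their squared bias exceeds the bounds in Theorem 5.1.

## 7. CONCLUSION

For normal classes with a known common covariance, bounded protection against a minority of wrong labels can be had without any increase in total MSE exactly when there are at least three features. The protection can then be made consistent, with a threshold that is free of the class parameters. For separated classes the best worst-case rate compatible with such a guarantee is $n^{-1}\log n$. Unknown or unequal covariances, and recursive versions of the estimator, remain open.

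## SUMMARY

We asked when a learning rule can be guaranteed to improve on class averaging, whether or not labels are wrong. For finite identifiable families of normal linear models with known covariance, a rule that does so with bounded MSE exists exactly when each biasing design error has rank at least three. The rule first makes a small correction, whose gain survives any moderate bias. It then projects onto a guard zone, and the gain pays for the rare failures of that zone. In rank one or two, an integral inequality shows that no such payment is possible.

## REFERENCES

1. A. Pal (Pathak) and S. K. Pal, Generalized guard-zone algorithm (GGA) for learning: automatic selection of threshold, *Pattern Recognition* **23**, 325–335 (1990).
2. Y. T. Chien, The threshold effects of a non-linear learning algorithm for pattern recognition, *Information Sci.* **2**, 351–358 (1970).
3. C. B. Chittineni, Learning with imperfectly labeled samples, *Pattern Recognition* **12**, 281–291 (1980).
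4. F. J. Anscombe, Rejection of outliers, *Technometrics* **2**, 123–146 (1960).
5. J. L. Hodges and E. L. Lehmann, The use of previous experience in reaching statistical decisions, *Ann. Math. Statist.* **23**, 396–407 (1952).
6. P. J. Bickel, Parametric robustness: small biases can be worthwhile, *Ann. Statist.* **12**, 864–879 (1984).
7. T. B. Armstrong, P. Kline and L. Sun, Adapting to misspecification, arXiv:2305.14265 (2023).
8. S. Kotekal and C. Gao, Optimal estimation of the null distribution in large-scale inference, arXiv:2401.06350 (2024).
9. I. Diakonikolas, G. Iakovidis, D. M. Kane and S. Liu, Sample complexity bounds for robust mean estimation with mean-shift contamination, arXiv:2602.22130 (2026).
10. C. Stein, Estimation of the mean of a multivariate normal distribution, *Ann. Statist.* **9**, 1135–1151 (1981).
11. E. I. George, Minimax multiple shrinkage estimation, *Ann. Statist.* **14**, 188–205 (1986).
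12. E. J. Green and W. E. Strawderman, A James–Stein type estimator for combining unbiased and possibly biased estimators, *J. Am. Statist. Assoc.* **86**, 1001–1006 (1991).
13. L. D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *Ann. Math. Statist.* **42**, 855–903 (1971).
14. L. D. Brown and J. T. Hwang, A unified admissibility proof, in *Statistical Decision Theory and Related Topics III*. Academic Press, New York (1982).
15. B. G. Lindsay, Moment matrices: applications in mixtures, *Ann. Statist.* **17**, 722–740 (1989).
16. L. D. Brown and M. G. Low, A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.* **24**, 2524–2535 (1996).
17. Y. Wu and P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments, *Ann. Statist.* **48**, 1981–2007 (2020).
18. C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics*, 148–188. Cambridge University Press (1989).

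## APPENDIX

### Proof of Lemma 4.1

Let $\psi_\infty(s)=1-(1+s)^{-\alpha}$ be the untruncated integral, and let $Y$ be a gamma variable with shape $1+\alpha$. Markov's inequality gives $\Pr(Y\le30)\ge347/360>24/25$. Moreover

$$\psi'(s)=\alpha\kappa(s)\Pr\{Y\le30(1+s)\}.$$

These facts and the defining integral give all the claims except (3).

The ratio $-\psi''/\psi'$ is the mean of $Y/(1+s)$ conditioned on being at most 30. It is therefore at most $(1+\alpha)/(1+s)$.

Since $(1-e^{-ts})/t$ decreases in $t$, we have $\psi\ge\Pr(Y\le30)\,\psi_\infty$. Also $\psi'\le\psi_\infty'$ and $s\psi_\infty'\le\psi_\infty$. With $y=\log(1+s)$, it follows that

$$\frac{s\psi'}{\psi}\le\frac{s\psi_\infty'}{\psi_\infty}+\frac1{24}=\frac{\alpha(1-e^{-y})}{e^{\alpha y}-1}+\frac1{24}\le\frac{1-e^{-y}}y+\frac1{24}.$$

So the left side of (3) is at most $(1-e^{-y})(1+1/y)+1/8$. It suffices to show that $(1-e^{-y})(1+1/y)\le4/3$, which is equivalent to $(3-y)e^y\le3+3y$. The power series gives

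$$(3-y)e^y\le3+2y+y\,(y/2-y^3/24),$$

and $y/2-y^3/24\le2/3$ for $y\ge0$. ∎

### Proof of Lemma 4.2

(a) An active form satisfies $\Delta_0q\ge6\tau$ and $\|\nabla_0q\|^2\le4\tau q$. Where $q>0$, (3) gives

$$\Delta_0\log\psi(q)\ge\frac{\psi'(q)}{\psi(q)}\Big(6\tau-4\tau\cdot\frac{35}{24}\Big)=\frac\tau6\,\frac{\psi'(q)}{\psi(q)} .$$

Where $P>0$ we have $\Delta_0P\ge P\,\Delta_0\log P$. This proves (4) on a dense set, and hence everywhere by continuity. The gradient bound follows from $\sqrt s\,\psi'(s)\le1$, which holds because $s\psi'\le\psi\le1$ and $\psi'\le1$.

(b) A zero of $P$ is a minimum, so the gradient vanishes there. Otherwise let $s\in(0,\delta^2]$ be the least value of an active form of $P$. Using $q\psi'(q)\le\psi(q)\le q$, we get

$$\frac{\|\nabla_0P\|}P\le\frac{2M\sqrt\tau}{\sqrt s},\qquad \frac{\Delta_0P}P\ge\frac{\tau}{180s}.$$

The definition of $\delta$ gives the claim.

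(c) Let $\nu(dt)=t^{\alpha-1}e^{-t}dt/\Gamma(\alpha)$ on $[0,30]$, a measure of mass at most one. Differentiate $P$ and expand the other factors. For each active $l$ this produces at most $2^M$ terms

$$\pm\int t_l\,\nabla_0q_l(\xi)\,e^{-\xi^{\mathsf T}B\xi/2}\prod_{l'}\nu(dt_{l'}).$$

Here $\xi^{\mathsf T}B\xi/2$ is the sum of $t_{l'}q_{l'}(\xi)$ over a set of indices containing $l$. Thus $0\preceq B\preceq I/2$ and $\operatorname{rank}B\le r$.

For $x\in\mathbb R^d$ put $y=(I-B)^{-1}x$. Define $g_P(x)$ by replacing $\nabla_0q_l(\xi)e^{-\xi^{\mathsf T}B\xi/2}$ in each term by

$$\det(I-B)^{-1/2}\,\nabla_0q_l(y)\,e^{-x^{\mathsf T}By/2}. \tag{14}$$

Since $\nabla_0q_l$ is linear, completing the square shows that (14), evaluated at $X$, is unbiased for the expression it replaces.

We have $x^{\mathsf T}By\ge x^{\mathsf T}Bx\ge2t_lq_l(x)$ and $x^{\mathsf T}By\ge y^{\mathsf T}By/2\ge t_lq_l(y)$. The norm of (14) is therefore at most

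$$2^{r/2}\cdot2\sqrt{q_l(y)}\,e^{-t_lq_l(y)/4}\,e^{-t_lq_l(x)/2}\le2^{1+r/2}\,t_l^{-1/2}e^{-t_lq_l(x)/2}.$$

Integrating against $t_l\,\nu(dt_l)$ gives, with constants depending only on $M$ and $r$,

$$\|g_P(x)\|^2\le C\max_{l\ \mathrm{active}}(1+q_l(x))^{-1-2\alpha}\le C\max_{l\ \mathrm{active}}\kappa(q_l(x)).$$

Finally, $1+q_l(\xi)\le2(1+q_l(X))(1+q_l(Z))$, and $E(1+q_l(Z))^2$ is bounded in terms of $r$. Hence $E\kappa(q_l(X))\le C\kappa(q_l(\xi))$. ∎

### Proof of Lemma 5.1

A union bound gives $\Pr(z>\lambda)\le Cne^{-c\lambda^2}$, and $z\le\lambda$ implies (Z1) for the true means.

Let $Y_k$ be the supremum in (Z2) at the true means and proportions. Split group $k$ by true class, and remove the factors $e^{\mathrm it\cdot\mu_j}$, which have modulus one. Expanding $e^{\mathrm it\cdot Z_i}$ in tensor powers of $Z_i$ gives

$$EY_k\le\frac{m\sqrt e}{\sqrt n}\sum_{l\ge1}\frac{(E\|Z_1\|^{2l})^{1/2}}{l!}\le\frac C{\sqrt n}.$$

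Changing one sample changes $Y_k$ by at most $2\sqrt e/n$. The bounded differences inequality$^{(18)}$ therefore gives $\Pr(Y_k>EY_k+x)\le e^{-nx^2/(2e)}$ for $x>0$. Hence $\Pr(Y_k>\lambda/\sqrt n)\le Ce^{-c\lambda^2}$. ∎

### Proof of Lemma 5.2

Assume $s>0$, and let $k$ attain the maximum defining $s$. For $y\ne\mu_k$, put $f_y(x)=\sin(t_y\cdot(x-y))$, where $t_y$ has the direction of $\mu_k-y$ and length $\min(1,\|\mu_k-y\|^{-1})/(2m)$. Then

$$f_y(\mu_k)\ge\tfrac12\|t_y\|\,\|\mu_k-y\|=\frac{\min(\|\mu_k-y\|,1)}{4m}.$$

Let $f$ be any product of at most $2m$ sines with frequencies of length at most $1/(2m)$. It is a combination of exponentials with frequencies in the unit ball, whose coefficients have total modulus at most one. Hence $|\int f\,d(Q_k-Q_k')|\le\zeta$.

Choose $\omega\in(0,1)$ with $\varepsilon(1+2\omega)^{2m}\le1/2$. Among the numbers $R=\omega^l\min(s,1)$, $0\le l\le m$, there is one for which no distance $\|\mu_j'-\mu_k\|$ lies in $[\omega R,R)$. Call $\mu_j'$ *far* if this distance is at least $R$, and *near* otherwise. In particular $\mu_k'$ is far.

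Let $f$ be the product of $f_y^2$ over the far points $y$. It is nonnegative and vanishes at every far point. At a near point $x$ we have $|f_y(x)|\le(1+2\omega)f_y(\mu_k)$ for each far $y$. The near points have total $Q_k'$-mass at most $\varepsilon$. Therefore

$$\zeta\ge\big[1-\varepsilon-\varepsilon(1+2\omega)^{2m}\big]f(\mu_k)\ge(\tfrac12-\varepsilon)\Big(\frac R{4m}\Big)^{2m},$$

which proves the first claim.

For the second, the first claim makes $s$ as small as we wish when $\zeta$ is small. Take

$$f(x)=\sin\!\Big(\frac{(\mu_k'-\mu_k)\cdot(x-\mu_k)}{2ms}\Big)\prod_{j\ne k}f_{\mu_j}(x)^2 .$$

This function vanishes at every $\mu_j$, and $|f(\mu_j')|\le s^2$ for $j\ne k$. The product over $j\ne k$ is 1-Lipschitz and is at least $[\min(s_0,1)/(4m)]^{2m}$ at $\mu_k$. So $f(\mu_k')\ge c_{s_0}s$ for small $s$. Thus $\zeta\ge c_{s_0}s/2-s^2\ge c_{s_0}s/4$ once $s$ is small enough. ∎
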